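# The Many-User Limit of Coded Caching with Known Request Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alpha-fair policy of Destounis, Kobayashi, Paschos and Ghorbel draws requests from an infinite reservoir. It is near-optimal among policies that keep decentralized caches and ignore which files are requested. We study what is gained by dropping both restrictions. Users know their request lists in advance, output files in order, and may rewrite, from the signals they receive, a memory holding a fraction $m$ of the library. Memories and transmissions may be coded arbitrarily.

On a shared link with worst-case lists, we find the exact memory–load tradeoff for every library size, provided there are enough users. As the numbers of users and files grow, the optimal load tends to $(1-m^2)/(2m)$, against $(1-m)/m$ for standard coded caching. It is attained by an MDS-coded carousel that does not depend on the requests.

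Under Rayleigh fading with finitely many path-loss classes, in the limit of many users and files and then high SNR, the best alpha-fair rate for worst-case lists exceeds that of the original policy by exactly the factor $2/(1+m)$, for every $\alpha$. For independent uniform requests we also find the exact factor, when the number of users grows before the library does. It tends to $2$ as $m\to0$ and to infinity as $m\to1$.

## I. Introduction

Coded caching [2], [3] lets a base station serve each user at a rate that does not vanish as users are added. Destounis et al. [1] carried this property over to a fading downlink. Their policy admits requests from a reservoir, combines them into codewords, and schedules the codewords so as to maximize an alpha-fair utility of the long-term delivery rates.

Their guarantee is relative to a restricted class, in which caches follow the decentralized placement of [3] and requests are treated as distinct. They judge the unrestricted problem to be very hard, expect little benefit from inspecting file identities, and leave cache updates as an extension. Yet a reservoir is a list of future requests, and a receiver that knows its list can decide what to keep from the signals it hears. This raises the question: *with the same receiver memory, how much faster can files be delivered once the lists are used and all coding restrictions are removed?*

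In the classical single-request problem, the optimum over all coded placements is not known. With known lists, the many-user problem turns out to have an exact solution. Our contributions are as follows.

1. We give a scheme that serves any number of users with one request-independent stream. For worst-case lists on a shared link, we prove that it is exactly optimal for $N$ files and a memory of $M$ files once there are $\min\{N!,N^{2M+1}\}$ users. Its asymptotic load $(1-m^2)/(2m)$ is optimal however the numbers of users and files tend to infinity.
2. We extend the converse to the fading channel with arbitrary admission timing, for worst-case and for random lists. With many identically distributed users and a large library, the bounds meet at every SNR if there is no fading or no channel knowledge at the transmitter. For random lists, the number of users must grow first.
3. In the same limits, for the Rayleigh model of [1] at high SNR, we obtain the exact factor by which its alpha-fair rate can be improved. For worst-case lists and equal path losses we also bound this factor at every SNR.

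### A. Related work

With demand-independent placement, the best published many-user load for large libraries is $(1-m)/m$. Yu, Maddah-Ali and Avestimehr [4] proved that it is within a factor of two of the optimum, and optimal for $m>1/2$; see also [5]. Cache updates without knowledge of future requests were characterized up to constant factors in [6]. For wireless delivery, opportunistic schemes appear in [7] and [8], and a factor-four characterization for unequal links in [9].

Several ingredients of our scheme are old. Prefetching from a cyclic broadcast was studied in [10], caching with a known future in [11], and coded pushing into finite buffers in [12]. Sending parities to receivers that hold different parts of the same data is already used in [3]. The factor two at small memory has the same origin as the snowplow argument for replacement selection [13].

The closest argument to our converse is that of [4, Theorem 2]. Our corner points are those of that bound with memory and load exchanged. The proof in [4] averages over permutations of the users, whereas ours averages over shifts in time. The bound of [4] is not tight in general for the classical problem, but its transpose is tight here at every memory size. We know of no earlier exact tradeoff for this setting.

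## II. System Model and Problem Formulation

### A. Fair file delivery

A base station holds independent uniform files $W=(W_1,\dots,W_N)$ of $F$ bits each and serves $K$ users. We write $W_S$ for the files indexed by a set $S$. Rates are measured in bits per channel use.

Let $g$ be the increasing concave alpha-fair utility of [1]. We measure a rate region $\mathcal R$ by the common rate that would give the same optimal utility:
$$r_\alpha(\mathcal R)=\sup_{\mathbf r\in\mathcal R}\ g^{-1}\Big(\frac1K\sum_k g(r_k)\Big).$$
By Jensen's inequality, $r_\alpha(\mathcal R)$ lies between the largest equal rate and the largest average rate in $\mathcal R$.

### B. Transmission model

**Channel.** In slot $t$, which lasts $T_{\rm slot}$ channel uses, user $k$ receives
$$\mathbf y_k(t)=\sqrt{h_k(t)}\,\mathbf x(t)+\boldsymbol\nu_k(t),$$
with unit-variance complex Gaussian noise. The gain vectors are i.i.d. over slots, and $C_k=\mathbb E\log_2(1+Ph_k)$ is finite. There is no output feedback.

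**Requests and encoding.** User $k$ has a list $d_k(1),d_k(2),\dots$ of files. Let $\Omega$ denote all lists and all gains. Our converse allows every terminal to know $\Omega$ in advance. The input $\mathbf x(t)$ is any function of $(W,\Omega)$ with $\mathbb E[\|\mathbf x(t)\|^2\mid\Omega]\le PT_{\rm slot}$.

We say there is *no CSIT* if the input does not depend on the gains and each user uses only its own gains.

**Memory and decoding.** Between slots, user $k$ retains a state $Z_k(t)$ of at most $MF$ bits, where $M=mN$. The initial state is any function of $(W,\Omega)$. The new state and the bits output in slot $t$ are functions of $(Z_k(t-1),\mathbf y_k(t),\Omega)$. The bits of the list are output in order, at times determined by $\Omega$.

The general decoders of [1] keep all past channel outputs. Some limit on the state is needed, since otherwise one broadcast of the library would make every rate feasible.

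### C. Memory-constrained rate regions

**Definition 1.** A vector $\mathbf r$ belongs to the *worst-case region* $\Lambda^{\rm w}$ if, for every $\eta>0$ and all large $\tau$, there are policies with the following property. For every choice of lists, with probability tending to one as $F\to\infty$, each user $k$ correctly outputs its first $\lfloor(r_k-\eta)\tau\rfloor$ files within $\tau F$ channel uses.

The *random-request region* $\Lambda^{\rm r}$ is defined in the same way, except that requests are independent and uniform, and a set of lists of probability $\eta$ may be excluded.

We write $\Lambda^{CC}$ for the region of [1, Theorem 5], in the same units. There, combining one file for each user in $\mathcal J$ creates
$$b_{\mathcal J,\mathcal I}=Fm^{|\mathcal I|-1}(1-m)^{|\mathcal J|-|\mathcal I|+1}$$
bits for each nonempty $\mathcal I\subseteq\mathcal J$. (These are the sizes from [3]; the exponents are misprinted in [1].) The bits are sent at multicast rates in the degraded broadcast capacity region of each slot. This region does not depend on which files are requested.

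## III. Proposed Delivery Scheme

The scheme works in rounds, and each user outputs one file per round. Fix integers $L\ge1$ and $0\le c\le N$. Cut every file into $L$ equal pieces. *Slice* $p$ consists of the $p$-th pieces of all $N$ files, with $p$ taken modulo $L$.

**Base station.** In round $t$, send the $N-c$ parity pieces of slice $t$ under a systematic MDS code of dimension $N$. Any $c$ pieces of the slice, together with these parities, determine the slice. The load is
$$R=(N-c)/L\quad\text{files per round}.$$

**Users.** After round $t$, for $j=0,\dots,L-1$, keep from slice $t+j+1$ the pieces of the files due in rounds $t+1,\dots,t+j$. If there are fewer than $c$ of them, keep other pieces of that slice to make up $c$.

This rule can be maintained. In round $t+1$ the user decodes slice $t+1$, and the other $L-1$ pieces of the file now due are in memory. It then restores the rule by selecting from the decoded slice and discarding from the others. To start, it stores any $c$ files and idles for $L-1$ rounds.

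If any $j$ consecutive rounds involve at most $D_j$ different files of the user's list, the memory used between rounds is at most
$$\frac1L\sum_{j=0}^{L-1}\max\{c,D_j\}\quad\text{files}.\tag{1}$$
Each user looks about $L$ requests ahead in its own list. The base station never reads a list.

**Example 1.** Take two files $\mathsf A,\mathsf B$, with $L=2$ and $c=1$. The base station alternates between $\mathsf A_1\oplus\mathsf B_1$ and $\mathsf A_2\oplus\mathsf B_2$. Before an odd round, a user holds one first half and the second half of the file due. It decodes both first halves, outputs the file, and keeps the first half of its next request. It also keeps its second half, which unlocks the next XOR. Any number of users are served with $M=1$ and $R=1/2$.

**Choice of parameters.** Put $q(s)=1-s$ for worst-case lists and $q(s)=e^{-s}$ for random lists. Asymptotically, $q(s)$ is the fraction of the library left untouched by $sN$ requests. For $m\in(0,1)$, define $0<a<v$ and $\rho$ by
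$$\int_a^v q(s)\,ds=v\,q(v),\qquad 1-m=q(v)+\frac av\,q(a),\qquad \rho=\frac v{q(a)}.\tag{2}$$
For worst-case lists the solution is
$$v=\frac{2m}{1+m^2},\qquad a=mv,\qquad \rho=\frac{2m}{1-m^2}.$$
For random lists it is
$$a=v-\ln(1+v),\qquad \rho=\frac{ve^v}{1+v},\qquad 1-m=e^{-v}\Big(2+v-\frac{1+v}v\ln(1+v)\Big).$$
The last expression decreases from $1$ to $0$, so it determines $v$. In both cases $\rho$ is continuous in $m$.

Take $L\sim vN$ and $c\sim(1-q(a))N$, and suppose that $D_j/N=1-q(j/N)+o(1)$ uniformly in $j$. Then the load tends to $1/\rho$. The memory (1), divided by $N$, tends to
$$1-\frac1v\Big(a\,q(a)+\int_a^vq(s)\,ds\Big)=m.\tag{3}$$

## IV. Delivery over a Shared Link

We first replace the channel by an error-free link. In each of $T$ rounds the base station sends $RF$ bits, each user outputs its next file, and each user retains $MF$ bits. Messages and initial states may depend on all lists. Let $R^*(K,N,M)$ be the infimum of the loads for which, for every $T$ and all lists, the error probability vanishes as $F\to\infty$.

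**Theorem 1.**

(a) $R^*(K,N,M)$ is at most the lower convex envelope of the points
$$(M_{c,L},R_{c,L})=\Big(\frac{L(L-1)+c(c+1)}{2L},\ \frac{N-c}L\Big),\qquad 1\le L\le N,\quad 0\le c\le L.$$
Equality holds if $K\ge\min\{N!,N^{2M+1}\}$.

(b) If $K,N\to\infty$ in any manner and $M/N\to m\in(0,1)$, then
$$R^*(K,N,M)\to\frac{1-m^2}{2m}.$$

*Proof.* See Appendix B.

The converse rests on the next lemma. It bounds how much a stream can reveal, in time, about files chosen independently of it.

Draw files uniformly, either with or without replacement, independently of all other variables. Fix $n\ge1$ and let $S_j$ be the set of files in the first $jn$ draws. For a real number $A>0$, put
$$q_j=1-\frac{\mathbb E|S_j|}N,\qquad w_l=\min\{1,[l-A]^+\},\qquad s_l=\frac1l\sum_{i=1}^l w_iq_{i-1}.$$

**Lemma 2.** Let $U_1,\dots,U_J$ be conditionally independent given $W$, and let $U_i$ be constant for all other $i$. Suppose that $q_{L-1}>0$ and that $s_l\le q_l$ for all $l<L$. Then, with entropies averaged over the draws,
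$$\sum_{i=-L}^{J-1}\sum_{l=1}^L H\big(W_{S_l}\mid W_{S_{l-1}},U_{i+1}^{i+l}\big)\ \ge\ (J+L)NF\big(1-\max\{q_L,s_L\}\big)-A\sum_{i=1}^JI(W;U_i).$$
The conditions $s_l\le q_l$ hold whenever $s_L\le q_L$.

*Proof.* See Appendix A.

Each inner sum on the left is information that a user must already hold at time $i$. The messages depend on all the lists. With many users, however, the lists taken together look like fresh draws, so the lemma applies.

## V. Performance Analysis

We now return to the fading channel. For a gain $h$, define
$$\overline C=\inf_{\theta\ge0}\Big\{\log_2(1+P\theta)+\frac va\,\mathbb E\Big[\log_2\frac{1+Ph}{1+P\theta}\Big]^+\Big\}.$$
This is the mean of $\log_2(1+Ph)$ over the best fraction $a/v$ of the slots. For worst-case lists, that fraction is $m$.

**Theorem 3.** Fix $m\in(0,1)$, the power $P$, and one of the two request models, with $a,v,\rho$ as in (2).

(a) For every $\eta>0$, all sufficiently large $N$, and every $K$, the equal rate $(\rho-\eta)\min_kC_k$ is feasible without CSIT.

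(b) Let $\mathcal K$ be a set of users whose gains all have the marginal law of a fixed $h$. Every feasible vector satisfies
$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}r_k\le\rho\,\overline C+o(1).$$
Without CSIT, $\overline C$ may be replaced by $C=\mathbb E\log_2(1+Ph)$.

For worst-case lists, the term $o(1)$ vanishes as $|\mathcal K|,N\to\infty$ in any manner. For random lists, it vanishes when $|\mathcal K|\to\infty$ first and $N\to\infty$ afterwards.

*Proof.* See Appendix C.

For identically distributed users with no fading or no CSIT, the optimum in these limits is therefore $\rho C$ for every $\alpha$. The proof has to overcome two differences from Theorem 1. Each user may advance at a pace that depends on its list, and different users hear different signals. We handle the first by concentration, and the second by comparing all users with one reference receiver.

**Corollary 4.** Let the gains be independent with $h_k\sim\beta_k^2\exp(1)$, and allow CSIT. Suppose the $\beta_k>0$ take finitely many fixed values, each shared by a number of users tending to infinity. Take the limits of Theorem 3(b).

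(a) If afterwards $P\to\infty$, then for every $\alpha\ge0$,
$$\frac{r_\alpha(\Lambda^{\rm w})}{r_\alpha(\Lambda^{CC})}\to\frac2{1+m},\qquad \frac{r_\alpha(\Lambda^{\rm r})}{r_\alpha(\Lambda^{CC})}\to\frac1m\Big(v-\ln(1+v)+\frac v{1+v}\Big),$$
where $v$ is the random-list parameter.

(b) If all $\beta_k$ are equal, then at every fixed $P$,
$$\limsup\frac{r_\alpha(\Lambda^{\rm w})}{r_\alpha(\Lambda^{CC})}\le\frac2{1+m}\Big(1+\frac1{\ln(1/m)}\Big).$$

*Proof.* See Appendix D.

As $m\to0$ we have $m\sim v/2$, so the random-list factor tends to $2$. As $m\to1$ it grows like $\ln\frac1{1-m}$.

## VI. Numerical Examples

The table evaluates the limiting per-user rates of Corollary 4(a), divided by $\log_2P$.

| $m$ | $\Lambda^{CC}$ | Optimum, worst-case lists | Optimum, random lists |
|---|---|---|---|
| 0.1 | 0.111 | 0.202 | 0.217 |
| 0.3 | 0.429 | 0.659 | 0.833 |
| 0.6 | 1.500 | 1.875 | 3.25 |
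| 0.9 | 9.000 | 9.474 | 28.5 |

The simulations of [1] use $m=0.6$. At this value no user can exceed $C_k/(1-m)=2.5\,C_k$ in $\Lambda^{CC}$. For identically distributed users, random lists and a large library, the carousel gives about $3.25\,C_k$ to all of them, at every SNR and for every $K$. The price is a lookahead of $1.65N$ requests. For small $m$, the lookahead is about $2M$ requests.

## VII. Conclusions

When request lists are known and memories can be rewritten, the many-user shared-link problem has an exact solution with no restriction on coding. The optimal transmitter ignores the requests. The same solution gives the exact high-SNR cost of the restrictions in [1], in the limits stated above.

Three cases remain open. At finite SNR, our bounds need not meet when the transmitter can exploit fading or when path losses differ. For random lists, our converse needs a number of users exponential in $N$. Finally, we do not determine the optimum when future requests are unknown.

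## Appendix A: Proof of Lemma 2

For $0\le l,j\le L$, define
$$G_{l,j}=\frac1{(J+L)NF}\sum_{i=-L}^{J-1}H\big(W\mid W_{S_j},U_{i+1}^{i+l}\big),\qquad \delta=\frac{\sum_iI(W;U_i)}{(J+L)NF}.$$
Then $G_{0,j}=q_j$. For $j<L$, put $f_{l,j}=1-G_{l,j}/q_j\in[0,1]$.

**Revealing more files.** For any set $S$ and any variable $U$,
$$\sum_{b\notin S}H(W_b\mid W_S,U)\ge H(W\mid W_S,U).$$
Hence one more draw removes on average at least a fraction $1/N$ of the remaining entropy with replacement, and $1/(N-|S|)$ without. These are exactly the fractions that it removes from the expected number of undrawn files. Therefore
$$G_{l,j+1}\le\frac{q_{j+1}}{q_j}\,G_{l,j}.\tag{4}$$

**Revealing more of the stream.** Shifting the summation index gives, for $1\le l\le L$,
$$G_{l-1,j}-G_{l,j}=\frac1{(J+L)NF}\sum_{i=1}^JI\big(W;U_i\mid W_{S_j},U_{i-l+1}^{i-1}\big).$$
By conditional independence, this is at most $\delta$ and is nonincreasing in $l$. Since $f_{0,j}=0$, it follows that
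$$f_{l,j}/l\ \text{ is nonincreasing in }l.\tag{5}$$

**Combining the two.** Put $\kappa_l=G_{l-1,l-1}-G_{l,l-1}\in[0,\delta]$ and $\phi_l=f_{l,l-1}$. The left side of the lemma, divided by $(J+L)NF$, equals
$$\sum_{l=1}^L(G_{l,l-1}-G_{l,l})=1-G_{L,L}-\sum_{l=1}^L\kappa_l.\tag{6}$$
We show by induction that
$$\sum_{i=1}^l w_i\kappa_i\le s_l\phi_l\qquad(1\le l\le L).\tag{7}$$
For $l=1$ this is an equality.

For $l>1$, write $\psi=f_{l-1,l-1}$, so that $\kappa_l=q_{l-1}(\phi_l-\psi)$. By (4), $\psi\ge\phi_{l-1}$. By (5), $\psi\ge\frac{l-1}l\phi_l$. We also have $s_{l-1}\le w_lq_{l-1}$: either $s_{l-1}=0$, or $w_l=1$ and the hypothesis applies. Thus
$$\begin{aligned}
\sum_{i=1}^lw_i\kappa_i&\le w_lq_{l-1}\phi_l-(w_lq_{l-1}-s_{l-1})\psi\\
&\le\frac{w_lq_{l-1}+(l-1)s_{l-1}}l\,\phi_l=s_l\phi_l,
\end{aligned}$$
which proves (7).

By (4), $G_{L,L}\le q_L(1-\phi_L)$. Since $\sum_l(1-w_l)\le A$,
$$G_{L,L}+\sum_l\kappa_l\le q_L(1-\phi_L)+s_L\phi_L+A\delta\le\max\{q_L,s_L\}+A\delta.$$
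Together with (6), this proves the inequality.

Finally, if $s_l>q_l$, then $w_{l+1}=1$ and $s_{l+1}=(ls_l+q_l)/(l+1)>q_{l+1}$. A violation therefore persists up to $L$, which proves the last assertion. ∎

## Appendix B: Proof of Theorem 1

### A. Converse

Fix $A\in(0,N)$. Use draws without replacement and $n=1$, so that $q_j=1-j/N$. Let $L$ satisfy the hypothesis of Lemma 2, and suppose that $K\ge N!/(N-L)!$.

Give each ordered $L$-tuple of distinct files to one user, who repeats it periodically. At any time, the next $L$ requests of a uniformly chosen one of these users are $L$ uniform draws without replacement. Let $U_i$ be the message of round $i$.

Consider a user with state $Z$ after round $i$, where $0\le i\le T-L$. Let $S_l$ be the set of its next $l$ requests. Since conditioning reduces entropy, telescoping and Fano's inequality give
$$\begin{aligned}
MF\ge H(Z)&\ge\sum_{l=1}^L\Big[H(Z\mid W_{S_{l-1}},U_{i+1}^{i+l})-H(Z\mid W_{S_l},U_{i+1}^{i+l})\Big]\\
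&\ge\sum_{l=1}^LH(W_{S_l}\mid W_{S_{l-1}},U_{i+1}^{i+l})-o(F).
\end{aligned}$$
Average over these users, sum over $i$, and apply Lemma 2 with $J=T$. At most $2L$ further values of $i$ appear in the lemma, and each contributes at most $LF$. Letting $F\to\infty$ and then $T\to\infty$ yields
$$M+AR\ge N\big(1-\max\{q_L,s_L\}\big).\tag{8}$$

**Part (a).** Choose $L$ to be the first index with $s_L>q_L$. It exists because $q_N=0<s_N$, and it satisfies $L>A$. Put $c=\lfloor A\rfloor$. Then
$$\begin{aligned}
N-M_{c,L}&=\sum_{j=0}^{L-1}\min\Big\{R_{c,L},\frac{N-j}L\Big\}\\
&=\sum_{j=0}^{L-1}\Big[(1-w_{j+1})R_{c,L}+w_{j+1}\frac{N-j}L\Big]=AR_{c,L}+Ns_L.
\end{aligned}$$
So the point $(M_{c,L},R_{c,L})$ meets (8) with equality. All the listed points are achievable for every $K$, as shown below, so they all satisfy (8). Hence (8) is a supporting line of the envelope.

The case $M=N$ is trivial. For $M<N$, take the linear piece of the envelope over $[M',M'')$ that contains $M$. It lies on a line $M+A_0R=\text{const}$. We have $0<A_0\le N$, because $(N,0)$ is a listed point and every listed point satisfies $N-M_{c,L}\le NR_{c,L}$.

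For $A$ slightly below $A_0$, the supporting line touches the envelope only at $M'$. The corresponding $L$ therefore satisfies
$$\frac{L-1}2\le M_{c,L}=M'\le M.$$
Thus $K\ge\min\{N!,N^{2M+1}\}$ suffices for (8). Letting $A\uparrow A_0$ proves the converse.

**Part (b).** Fix $N_0$ and form $N_0$ disjoint groups of $u=\lfloor N/N_0\rfloor$ files. Let users request whole groups, one file after another. Treating $u$ rounds as one round shows that
$$R^*(K,N,M)\ge R^*(K,N_0,M/u).$$
Take $a'\in(a,v)$, $A=a'N_0$ and $L=\lfloor vN_0\rfloor$. As $N_0\to\infty$,
$$s_L\to\frac1v\int_{a'}^vq(s)\,ds<q(v),$$
so $s_L\le q_L$ for large $N_0$. For $K\ge N_0!$, inequality (8) now gives $M/u+a'N_0R^*\ge\lfloor vN_0\rfloor$.

Let $K,N\to\infty$, then $N_0\to\infty$, then $a'\downarrow a$. This yields
$$\liminf R^*\ge\frac{v-m}a=\frac{1-m^2}{2m}.$$

### B. Achievability

Use Section III with $D_j=j$, loading the initial state according to the users' rule. Then (1) equals $M_{c,L}$. Splitting each file between two such schemes gives the convex envelope. For part (b), apply (3) with a memory fraction slightly below $m$ and use the continuity of $\rho$. ∎

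## Appendix C: Proof of Theorem 3

### A. Converse

We consider only the users in $\mathcal K$, write $K$ for their number, and let $\bar r$ be their average rate. It suffices to take $K\to\infty$ and then $N\to\infty$. For worst-case lists, the grouping of files in Appendix B then gives any order of limits.

**Reference receiver.** Introduce a receiver $0$ with constant gain $h_0=\theta$. In the case without CSIT, instead give all users the same gain sequence and let $h_0$ equal it. This leaves each user's success probability unchanged. In either case, fix
$$C_0>\mathbb E\log_2(1+Ph_0),\qquad \Delta>\mathbb E\Big[\log_2\frac{1+Ph_k}{1+Ph_0}\Big]^+.$$
For any $a'\in(a,v)$, we will show that
$$\bar r\,\big(1-M/N-q(v)\big)\le a'C_0+v\Delta+o(1)(1+\bar r).\tag{9}$$
By (2), $1-m-q(v)=a/\rho$. So (9) proves the theorem on letting $a'$, $C_0$ and $\Delta$ decrease to their limits and optimizing $\theta$.

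**Parameters.** Choose a large integer $L$, and put $A=a'L/v$ and $n=\lfloor vN/L\rfloor$. Use draws without replacement for worst-case lists, and with replacement for random lists.

As $N\to\infty$, we have $q_L\to q(v)$, and $s_L$ tends to a Riemann sum for $\frac1v\int_{a'}^vq<q(v)$. We can therefore fix $L$ so that $s_L\le q_L$ for all large $N$.

Divide the horizon into $\tau$ *ticks* of $F$ channel uses. Call $\Omega$ *good* if:

- the output times meet the targets of Definition 1;
- the conditional error probability is at most $\epsilon_F$, where $\epsilon_F\to0$ sufficiently slowly;
- in every tick, the time averages of the two quantities bounded by $C_0$ and $\Delta$ obey those bounds, for every user.

By the law of large numbers, good realizations exist for any fixed worst-case lists when $F$ is large. For random lists, they have probability at least $1-\eta-o_F(1)$. Entropies of files and signals below are computed for a given good $\Omega$.

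Fix a user $k$. Cut its target list into $J=J_k$ complete *frames* of $n$ requests. Let $t_i$ be the tick in which frame $i$ is completed, with $t_i=0$ for $i\le0$ and $t_i=t_J$ for $i>J$. Let $U_i$ and $V_i$ be the signals of receivers $0$ and $k$ in ticks $t_{i-1}+1,\dots,t_i$. Let $S_{i,l}$ be the set of files in frames $i+1,\dots,i+l$.

Define
$$G(t,t',S)=\frac1F\,H\big(W\mid W_S,\ \text{signal of receiver }0\text{ in ticks }t+1,\dots,t'\big).$$
This function is the same for all users. It changes by at most $1$ when one file of $S$ is added, removed or replaced. For $0\le i\le J-L$, put
$$\Phi_i=\sum_{l=1}^L\big[G(t_i,t_{i+l},S_{i,l-1})-G(t_i,t_{i+l},S_{i,l})\big].$$
For $-L\le i<J$, let $\Psi_i$ be the same expression with the fresh sets $S_l$ in place of $S_{i,l}$, averaged over the draws. Both quantities lie in $[0,N]$.

**Step 1: the memory constraint.** We claim that
$$\Phi_i\le M+C_0+\Delta+\Delta(t_{i+L}-t_i)+o_F(1).\tag{10}$$
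Let $Z$ consist of the user's state at the start of tick $t_i$ and its signal during that tick. For $i=0$, let $Z$ be the initial state. Then $I(W;Z)\le(M+C_0+\Delta)F$.

Couple the noises so that, in each slot, the weaker of receivers $0$ and $k$ is a degraded version of the stronger. The standard degraded Gaussian wiretap bound [15], applied slot by slot, gives
$$I(W;V_j\mid U_j)\le\Delta F(t_j-t_{j-1}).$$
Put
$$B_l=I\big(W;Z,V_{i+1}^{i+l}\mid U_{i+1}^{i+l},W_{S_{i,l}}\big),$$
and define $B_l'$ in the same way with $S_{i,l-1}$ in place of $S_{i,l}$.

The user decodes $W_{S_{i,l}}$ from $(Z,V_{i+1}^{i+l})$. By Fano's inequality, $F$ times the $l$-th term of $\Phi_i$ is therefore at most $B_l'-B_l+o(F)$. Given $W$, the pair $(U_{i+l},V_{i+l})$ is independent of $Z$ and of the earlier signals, so
$$B_l'\le B_{l-1}+I(W;V_{i+l}\mid U_{i+l}).$$
Summing over $l$, with $B_0=I(W;Z)$ and $B_L\ge0$, proves (10).

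**Step 2: replacing the lists by fresh draws.** Call $i\in[0,J-L]$ *short* if $t_{i+L}-t_i\le N^2$. Since $\sum_i(t_{i+L}-t_i)\le L\tau$, at most $2L+L\tau/N^2$ indices in $[-L,J-1]$ are not short. We claim that
$$\frac1K\sum_k\mathbb E\sum_{i\text{ short}}(\Psi_i-\Phi_i)\le o(1)(1+\bar r)\tau.\tag{11}$$

*Worst-case lists.* Let each user repeat a permutation of the library, with the $N!$ permutations distributed as evenly as possible. For $K\ge N!$, each is used by a fraction at most $2/N!$ of the users. Fix a good $\Omega$ with these lists, so that no expectation is needed in (11).

A fixed cyclic window of a uniform permutation is a uniform subset $S$ of the given size. By Azuma's inequality [16], $G(t,t',S)$ differs from its mean by more than $N^{2/3}$ with probability at most $2e^{-N^{1/3}/2}$.

Call $t$ *exceptional* for a user if such a deviation occurs for some $t'\in[t,t+N^2]$ and some cyclic window of its permutation whose length is one of $0,n,\dots,Ln$. By the union bound, each $t$ is exceptional for a fraction $o(1/N)$ of the users. There are now three cases for a short index $i$.

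- If $t_i$ is not exceptional, then $\Psi_i-\Phi_i\le2LN^{2/3}$.
- If $t_{i+L}=t_i$, then $\Psi_i=\Phi_i=Ln$.
- At most $L$ of the remaining indices share any one exceptional value of $t_i$, and each contributes at most $N$.

The left side of (11) is thus at most
$$2LN^{2/3}\,\frac{\bar r\tau}n+LN(\tau+1)\,o(1/N),$$
as required.

*Random lists.* We use the following consequence of McDiarmid's moment bound [16] and the Donsker–Varadhan formula, as in [14]. Suppose that $d$ has $D$ independent coordinates and that, for each $\sigma$, changing one coordinate changes $\varphi(\sigma,d)$ by at most $b$. If $d'$ is an independent copy of $d$, also independent of $\Sigma$, then
$$\big|\mathbb E\varphi(\Sigma,d)-\mathbb E\varphi(\Sigma,d')\big|\le b\sqrt{D\,I(\Sigma;d)/2},\tag{12}$$
with information measured in nats.

Let $\Pi$ be the table of the values $\lfloor G(t,t',S)\rfloor$, for all $S$ and all $0\le t'-t\le N^2$. Let $\Sigma_k$ consist of $\Pi$ and the times $(t_1,\dots,t_{J_k})$ of user $k$. When $\Omega$ is not good, give these variables a null value and set the sums in (11) to zero. Then
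$$H(\Pi)\le\ln2+(\tau+1)(N^2+1)2^N\ln(N+1).$$
Given $\Pi$, the nondecreasing sequence of times has entropy at most
$$\ln\binom{\tau+J_k}{J_k}\le J_k\ln(N+1)+\tau/N.$$
Let $d_k$ denote the first $nJ_k$ requests of user $k$. The lists are independent, so $\sum_kI(\Pi;d_k)\le H(\Pi)$. Consequently
$$\frac1K\sum_kI(\Sigma_k;d_k)\le\frac{H(\Pi)}K+\frac{\bar r\tau\ln(N+1)}n+\frac\tau N=o(1)(1+\bar r)\tau.$$

Apply (12) to $\varphi=\sum_{i\text{ short}}\Phi_i$, computed with $\lfloor G\rfloor$ in place of $G$. A request affects at most $L$ indices $i$ and at most $2L$ terms of each, so $b=2L^2$. Using $d_k'$ in place of $d_k$ turns the expectation of each rounded $\Phi_i$ into that of the rounded $\Psi_i$. Rounding costs at most $2LJ_k$ in total.

The contribution of user $k$ to (11) is therefore at most
$$2LJ_k+L^2\sqrt{2nJ_k\,I(\Sigma_k;d_k)}.$$
Since $nJ_k\le r_k\tau$, the Cauchy–Schwarz inequality gives (11).

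**Step 3: conclusion.** We have $\sum_iI(W;U_i)\le\tau C_0F$, so Lemma 2 gives
$$\sum_{i=-L}^{J-1}\Psi_i\ge JN(1-q_L)-A\tau C_0.$$
Combining this with (10), for every user and every good $\Omega$,
$$\begin{aligned}
J\big[N(1-q_L)-M-C_0-\Delta\big]\le{}&\tau(AC_0+L\Delta)+N\Big(2L+\frac{L\tau}{N^2}\Big)\\
&+\sum_{i\text{ short}}(\Psi_i-\Phi_i)+o_F(1).
\end{aligned}$$
Average over users, and over $\Omega$ in the random case. Multiply by $n/(\tau N)$ and use (11). Then let $F\to\infty$, $\tau\to\infty$, $\eta\to0$, $K\to\infty$ and $N\to\infty$, in this order. Since $nA/N\to a'$ and $nL/N\to v$, we obtain (9).

### B. Achievability

Run the scheme of Section III, tuned to a memory fraction slightly below $m$.

Send each round as a common message at a rate below $\min_kC_k$. Use standard channel codes with blocks of order $\sqrt F$ and quantized outputs [15]. These need no CSIT, and their total error probability vanishes as $F\to\infty$. A receiver needs $o(F)$ bits for the current block and $RF$ bits for the parities of the current round. Both fit in the spare memory when $N$ is large.

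For worst-case lists, take $D_j=j$.

For random lists, take $D_0=0$ and
$$D_j=N\big(1-(1-1/N)^j\big)+N^{2/3}\qquad(j\ge1).$$
Call a request *bad* if, for some $j<L$, it and the preceding $j-1$ requests contain more than $D_j$ different files. By McDiarmid's inequality, this has probability at most $Le^{-2N^{4/3}/L}$.

The user idles for $L$ rounds before each bad request. Any $j<L$ consecutive rounds then contain either at most one request, or a run of requests whose last member is not bad. So they involve at most $D_j$ files.

Badness depends on at most $L$ consecutive requests. By the law of large numbers, the long-run number of idle rounds per request is at most $L^2e^{-2N^{4/3}/L}$, which vanishes as $N\to\infty$.

In both cases, (3) and the continuity of $\rho$ complete the proof. ∎

## Appendix D: Proof of Corollary 4

**The unrestricted regions.** Put $p=a/v$. Taking $\theta=\beta_k^2\ln(1/p)$ and using Jensen's inequality gives
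$$\overline C\le\log_2\big(1+P\beta_k^2(1+\ln(1/p))\big)\tag{13}$$
for the class of user $k$. Also, $C_k/\log_2P\to1$. Theorem 3, applied to each class, therefore shows that $r_\alpha/\log_2P\to\rho$.

**A lower bound for $\Lambda^{CC}$.** Combine the files of all $K$ users, and use threshold scheduling as in [7]. In each slot, serve the group
$$\mathcal I=\{k:h_k>\beta_k^2\ln(1/m)\}$$
at rate $\log_2(1+P\beta_{\min}^2\ln(1/m))$. A given group occurs with probability
$$m^{|\mathcal I|}(1-m)^{K-|\mathcal I|}=\frac m{1-m}\cdot\frac{b_{\{1,\dots,K\},\mathcal I}}F.$$
So $\Lambda^{CC}$ contains the equal rate
$$\frac m{1-m}\log_2\big(1+P\beta_{\min}^2\ln(1/m)\big).\tag{14}$$

**An upper bound for $\Lambda^{CC}$.** Fix $m'>m$ and $\theta>0$, and give group $\mathcal I$ the weight $\min\{|\mathcal I|,m'K\}$.

In any slot, the groups containing a user with gain at most $\theta$ have total rate at most $\log_2(1+P\theta)$, by [1, Theorem 1]. The other groups have weighted rate at most $\sum_{k:h_k>\theta}\log_2(1+Ph_k)$.

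An uncached bit of a request combined in $\mathcal J$ is sent to a group of size $1+\mathrm{Bin}(|\mathcal J|-1,m)$. This size is at most $m'K$ with probability $1-o(1)$, uniformly in $\mathcal J$. Each combined file therefore generates weighted traffic of at least $(1-o(1))(1-m)F$. The average rate thus satisfies
$$(1-o(1))(1-m)\,\bar r\le m'\log_2(1+P\theta)+\max_k\mathbb E\big[\mathbf 1\{h_k>\theta\}\log_2(1+Ph_k)\big].$$
Divide by $\log_2P$, and let $K\to\infty$, $P\to\infty$, $\theta\to\infty$ and $m'\downarrow m$. Together with (14), this gives
$$r_\alpha(\Lambda^{CC})/\log_2P\to\frac m{1-m}.$$

The ratio in part (a) therefore tends to $\rho(1-m)/m$, which gives the two stated expressions.

For part (b), we have $p=m$. Divide $\rho$ times the bound (13) by (14), and use $\log(1+\lambda x)\le\lambda\log(1+x)$ with $\lambda=1+1/\ln(1/m)$. ∎

## References

[1] A. Destounis, M. Kobayashi, G. Paschos and A. Ghorbel, "Alpha fair coded caching," arXiv:1701.07730. Extended version: "Adaptive coded caching for fair delivery over fading channels," arXiv:1802.02895.

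[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[4] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

[5] C.-Y. Wang, S. Saeedi Bidokhti and M. Wigger, "Improved converses and gap results for coded caching," arXiv:1702.04834.

[6] R. Pedarsani, M. A. Maddah-Ali and U. Niesen, "Online coded caching," *IEEE/ACM Trans. Netw.*, vol. 24, no. 2, 2016.

[7] R. Combes, A. Ghorbel, M. Kobayashi and S. Yang, "Utility optimal scheduling for coded caching in general topologies," arXiv:1801.02594.

[8] S. Saeedi Bidokhti, M. Wigger, A. Yener and A. El Gamal, "State-adaptive coded caching for symmetric broadcast channels," arXiv:1802.00319.

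[9] E. Lampiris, J. Zhang, O. Simeone and P. Elia, "Fundamental limits of wireless caching under uneven-capacity channels," arXiv:1908.04036.

[10] S. Acharya, M. Franklin and S. Zdonik, "Prefetching from a broadcast disk," in *Proc. ICDE*, 1996.

[11] L. A. Belady, "A study of replacement algorithms for a virtual-storage computer," *IBM Systems Journal*, vol. 5, no. 2, 1966.

[12] Y. Lu, W. Chen and H. V. Poor, "Coded joint pushing and caching with asynchronous user requests," *IEEE J. Sel. Areas Commun.*, 2018.

[13] D. E. Knuth, *The Art of Computer Programming*, vol. 3, Section 5.4.1.

[14] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NeurIPS*, 2017.

[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.
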